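\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[]{Exit times do not locate the first eigenfunction\\ among random absorbing vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the graph Laplacian on $(\Z/L\Z)^d$ when each vertex is absorbing with a fixed probability, independently of the others. For $d=1$, the maximum of the first eigenfunction is the best starting point for a random walk that is to survive up to any given time. We show that this fails for every $d\ge4$. With high probability, each vertex near one of the first
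$$K=\exp\big((\log L)^{1-3/d-\varepsilon}\big)$$
eigenfunctions is beaten by $K$ well-separated vertices, and the same vertices beat it in the median absorption time, in the mean, in higher moments, and in survival probability throughout the natural time scale. In particular, the $K$ highest peaks of the diffusion distance, or of the landscape function, miss the first $K$ eigenfunctions. The proof uses two microscopic dead ends that can be exchanged without changing the bottom of the spectrum, although one of them holds the walk longer.
\end{abstract}
\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Among domains of a given volume, the ball has the smallest Dirichlet eigenvalue, and Brownian motion started at its center has the best chance of surviving up to any given time \cite{bll}. This suggests a way to find the first eigenfunction in a complicated medium: look for the point from which a random walk survives longest.

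Cheng, Rachh \& Steinerberger \cite{crs} measured survival on a graph by the median absorption time, which they call the diffusion distance. They proved that it is large wherever the eigenfunction is close to its maximum. On graphs with randomly chosen absorbing vertices they found correlations of about $0.99$ between the two functions, and they asked how far this approximation goes. The mean absorption time is the landscape function of Filoche \& Mayboroda \cite{fm}. Arnold, David, Filoche, Jerison \& Mayboroda \cite{adfjm} use its $K$ highest peaks to predict the locations of the first $K$ eigenfunctions of a random operator, and in their computations this works well, up to occasional changes of order.

A lattice with random absorbing vertices looks like the most favorable case for such predictions. The low eigenfunctions live in large clearings, the best clearings are asymptotically balls, and a larger ball is better by every criterion at once. In one dimension the prediction for the first eigenfunction is exactly right. We prove that it is wrong in dimension four and higher, and that replacing the median or the mean by another increasing statistic does not repair it.

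\subsection{Setup.}
Let $\T=(\Z/L\Z)^d$ and fix $0<\beta<1$. Each vertex belongs to the absorbing set $B$ with probability $\beta$, independently. On functions vanishing on $B$ we consider
$$(\cL u)(x)=\sum_{y\sim x}(u(x)-u(y)),\qquad x\notin B,$$
which is $2d$ times the operator of \cite{crs}. Its eigenvalues are $\lambda_1\le\lambda_2\le\dots$, and $u_1,u_2,\dots$ is any corresponding $\ell^2$-orthonormal basis. The largest clearings have radius of order
$$\rho=(\log L)^{1/d},$$
and the natural time scale $1/\lambda_1$ is of order $\rho^2$.

\subsection{Comparing exit times.}
Let the random walk jump at rate one along each edge, let $\tau$ be its hitting time of $B$, and put $S(x,t)=\mathbf P_x(\tau>t)$. The diffusion distance is
$$d_B(x)=\inf\{t\ge0: S(x,t)\le 1/2\}.$$
We use continuous time to avoid the ties caused by rounding to an integer. The landscape function is $\cL^{-1}\one(x)=\mathbf E_x\tau$, and its iterates are $\cL^{-k}\one(x)=\mathbf E_x\tau^k/k!$.

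We treat all of these together. Given $A\ge2$, we say that $y$ \emph{$A$-outlasts} $x$ if
$$\mathbf E_y f(\tau/\rho^2)>\mathbf E_x f(\tau/\rho^2)$$
for every nondecreasing, left-continuous function $f$ on $[0,\infty)$ such that
\begin{equation}\label{class}
0\le f(t)\le A(1+t)^A\qquad\text{and}\qquad f(A)-f(1/A)\ge 1/A.
\end{equation}
In that case $\tau$ has larger moments of orders $1\le k\le A$ from $y$ than from $x$, and $S(y,t)>S(x,t)$ for all $\rho^2/A\le t<A\rho^2$.

\subsection{Main result.}
\begin{theorem}\label{main}
Let $d\ge4$, $0<\beta<1$, $A\ge2$ and $0<\varepsilon<1-3/d$. Put
$$K=\big\lfloor\exp\big((\log L)^{1-3/d-\varepsilon}\big)\big\rfloor,\qquad
\Sigma=\Big\{x\in\T:\max_{j\le K}|u_j(x)|\ge L^{-A}\Big\}.$$
With probability tending to one as $L\to\infty$, every vertex within distance $L^{1-\varepsilon}$ of $\Sigma$ is $A$-outlasted by $K$ vertices whose mutual distances are at least $L^{1-\varepsilon}$.
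\end{theorem}

For $A\ge d$, the set $\Sigma$ carries all but $L^{-d}$ of the mass of each of $u_1^2,\dots,u_K^2$.

\begin{corollary}
In the same setting, let $D$ be the diffusion distance $d_B$, the landscape function, or a fixed iterate $\cL^{-k}\one$. With probability tending to one, the $K$ highest local maxima of $D$ are all at distance more than $L^{1-\varepsilon}$ from $\Sigma$.
\end{corollary}

\textit{Remarks.}
\begin{enumerate}
\item The number $K$ exceeds every power of $\log L$. The first $K$ peaks and the first $K$ eigenfunctions have no location in common, so no reordering reconciles the two lists.
\item The $K$ vertices do not depend on $f$. A rule that is increasing in several of these statistics therefore fails as well.
\item The conclusion is false for $d=1$. We do not settle $d=2$ or $d=3$, and we do not claim that the exponent $1-3/d$ is optimal; see \S 3.
\item There is no conflict with \cite{crs} or \cite{adfjm}. The inequality of \cite{crs} shows that $d_B$ has the largest possible order, $\rho^2$, at the maximum of $|u_1|$. Our result concerns the ranking of different clearings, in the limit of large volume.
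\end{enumerate}

\subsection{Two dead ends.}
We describe the idea informally. The two dead ends in Figure \ref{fig} act in exactly the same way on every low eigenfunction, but the right one holds more of the surviving walk. We show that the surface of a competitive clearing carries about $\rho^{d-1}$ of them. Given the low spectrum, their types are fair coin tosses, and each toss moves the survival probability by about $\rho^{-d-1}$. On the other hand, a change of $\rho^{-d}$ in survival probability changes the frequency of such clearings by about a constant factor. In these units the coin tosses produce a fluctuation of size $\rho^{(d-3)/2}$, which is large when $d\ge4$. A clearing selected for long survival has won many more than half of the tosses. A clearing selected for a low eigenvalue has not.

\begin{figure}[h!]
\begin{tikzpicture}[scale=0.95]
\draw[thick,dashed] (-0.9,-0.7)--(0,0);
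\draw[thick] (0,0)--(1,0)--(1,1)--(0,1)--cycle;
\foreach \p in {(0,0),(1,0),(1,1),(0,1)} \filldraw \p circle (0.07);
\node at (0.1,-0.3) {$z$};
\node at (1.3,0) {$a$}; \node at (-0.3,1) {$a$}; \node at (1.3,1) {$b$};
\begin{scope}[xshift=6cm]
\draw[thick,dashed] (-0.6,-0.9)--(0,0);
\draw[thick] (-1,0)--(1,0) (-1,-1)--(-1,1) (1,-1)--(1,1);
\foreach \p in {(0,0),(1,0),(-1,0),(1,1),(1,-1),(-1,1),(-1,-1)} \filldraw \p circle (0.07);
\node at (0.1,-0.3) {$z$};
\node at (1.3,0) {$a$}; \node at (-1.3,0) {$a$};
\foreach \p in {(1.5,1),(1.5,-1),(-1.5,1),(-1.5,-1)} \node at \p {$b/2$};
\end{scope}
\end{tikzpicture}
\caption{A square and a tree, each attached to the graph at $z$. Passing from the values on the left to those on the right preserves the $\ell^2$ norm, commutes with $\cL$, and increases the sum by $b$.}
\label{fig}
\end{figure}

\subsection{Related results.}
The rigorous results on landscape predictions closest to ours concern values. David, Filoche \& Mayboroda \cite{dfm} estimate the eigenvalue counting function by the landscape. Chenn, Wang \& Zhang \cite{cwz} and S\'anchez-Mendoza \cite{sm} determine the limit of $\lambda_1\max\cL^{-1}\one$ for random potentials in one dimension, and \cite{sm} gives a lower bound in all dimensions. Higher-order landscapes are studied numerically in \cite{skip}. For deterministic convex domains, the two maxima are compared in \cite{beck,blms}. We know of no earlier result that decides, for random absorbing vertices in some dimension $d\ge2$, whether they lie in the same clearing.

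For the geometry of clearings we refer to Sznitman \cite{szn}, Ding \& Xu \cite{dx} and Ding, Fukushima, Sun \& Xu \cite{dfsx1,dfsx2}. We do not use their theorems. We do borrow the ideas of coarse graining by empty boxes, of opening or closing sites to trade survival against probability, and of counting visits near obstacles. Exchanging cospectral limbs goes back to Schwenk \cite{schwenk}, and isospectral graphs and domains with different heat content appear in \cite{mm,bdk}. Lemma \ref{pattern} is a pattern theorem in the spirit of Kesten \cite{kesten}.

\section{Proofs}

Throughout, $d\ge4$ and $L$ is large. Positive constants $c,C$ may depend on $d,\beta,A$ and, from \S\ref{trade} on, on a constant $c_0$ introduced there. We put
$$I=[\rho^2/A,A\rho^2],\qquad \ell=\lceil(\log\rho)^{3/10}\rceil,\qquad\sigma=\exp\big((\log\rho)^{1/3}\big).$$
These choices ensure that, for every fixed $C$,
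\begin{equation}\label{scales}
\log\rho=o(\ell^d),\qquad C^\ell(\log\rho)^C=o(\sigma),\qquad\sigma^{C\log\sigma}=\rho^{o(1)}.
\end{equation}

\subsection{$\cL$ and random walks in a window.}
Until \S\ref{global} we work in the window $Q=[-R,R]^d\cap\Z^d$, where $R=\lceil(\log L)^7\rceil$. Thus $|Q|\le\rho^C$. A \emph{configuration} is a set $\omega\subset Q$ of \emph{open} sites. All other sites of $\Z^d$ are \emph{closed}, that is, absorbing. Under $\PP$ each site of $Q$ is closed with probability $\beta$, independently.

Now $\cL$ and $S$ refer to $\omega$. We write $\lambda(\omega)$ for the smallest eigenvalue, $p_t(x,y)$ for the kernel of $e^{-t\cL}$, and
$$G=\cL^{-1},\qquad w=G\one,\qquad h(y)=\sup_{t\ge0}p_t(0,y).$$
All these functions vanish at closed sites. Primes refer to a second configuration $\omega'$. Comparison with the free walk gives the standard bounds (see \cite{ll})
$$p_t(x,y)\le C\min\{t^{-d/2},(1+|x-y|)^{-d}\},\qquad G(x,y)\le C(1+|x-y|)^{2-d},$$
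and the walk travels distance $r$ by time $t$ with probability at most $Ce^{-c\min(r,r^2/t)}$. Since $p_{t+1}(0,y')\ge p_t(0,y)p_1(y,y')$, we have
\begin{equation}\label{harnack}
h(y)\le Ch(y')\qquad\text{if $y\sim y'$ and $y'$ is open.}
\end{equation}
Also $p_t(x,y)\le Ct^{-d/2}S(y,t/2)$ and $S(y,t)\le w(y)/t$. Hence
\begin{equation}\label{kernel}
p_t(x,y)\le Ct^{-d/2-1}w(y),\qquad\quad
\sup_{t\geq 0} p_t(x,y)\le\sigma^d\rho^{-d-2}w(y)\quad\text{if }|x-y|\ge c\rho.
\end{equation}
For the second bound, use the first when $t\ge\rho^2/\sigma$. For smaller $t$, use $p_t(x,y)\le Ce^{-c\sigma}$ and the fact that $w\ge1/(2d)$ at open sites.

An \emph{empty cube} is a set $x+[-\ell,\ell]^d$ all of whose sites are open. Let $\cC$ be the set of centers of empty cubes, and let $N$ be the set of open sites within $\ell^\infty$-distance $3\ell$ of a closed site. Then $\omega=\cC\cup N$. We call $\omega$ \emph{good} if $|\cC|\le C_0\rho^d$, where $C_0=C_0(d,\beta)$ is large.

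\begin{lemma}\label{good}
The probability that $\omega$ is not good is at most $L^{-10d}$. Every configuration satisfies $G\one_N\le\sigma$. Every good configuration satisfies
\begin{equation}\label{trace}
S(x,t)\le Ce^{-ct/\rho^2},\qquad\quad\sum_{y\in N}(w(y)-\sigma)_+\le C\sigma\rho^d.
\end{equation}
\end{lemma}

\begin{proof}
A configuration that is not good has $k=\lceil C_0\rho^d/(4\ell+1)^d\rceil$ disjoint empty cubes. By \eqref{scales}, this has probability at most $(|Q|(1-\beta)^{\ell^d})^k\le L^{-10d}$ if $C_0$ is large.

From a site of $N$, the walk is absorbed within time $\ell$ with probability at least $c^\ell$. Therefore
$$G\one_N(x)\le c^{-\ell}\int_0^\infty\mathbf P_x(s<\tau\le s+\ell)\,ds\le\ell c^{-\ell}\le\sigma.$$
It follows that $w\le\sigma+G\one_\cC\le\sigma+C|\cC|^{2/d}$, which is at most $C\rho^2$ if $\omega$ is good. Markov's inequality and the Markov property give the exponential bound. Finally, $G$ is symmetric, so $\sum_NG\one_\cC=\sum_\cC G\one_N\le\sigma|\cC|$.
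\end{proof}

\begin{lemma}\label{rewrite}
Suppose $\omega$ and $\omega'$ agree outside a set $\Lambda$ with $0\notin\Lambda$. Then, for all $x$ and $t$,
\begin{align}
p_t(0,x)&\le p'_t(0,x)+\sum_{y\notin\Lambda,\ y'\in\Lambda,\ y\sim y'}\min\{h(y),h'(y)\}\,G(y',x),\label{rw1}\\
S(0,t)&\le S'(0,t)+C\sum_{y\in\Lambda}h(y)w(y).\label{rw2}
\end{align}
\end{lemma}

\begin{proof}
Let $p^\circ\le\min(p,p')$ be the kernel obtained by closing all of $\Lambda$. Decomposing at the first entrance to $\Lambda$ gives
$$p_t(0,x)=p_t^\circ(0,x)+\sum_{y\notin\Lambda,\ y'\in\Lambda,\ y\sim y'}\int_0^tp^\circ_s(0,y)p_{t-s}(y',x)\,ds.$$
This implies \eqref{rw1}. Summing over $x$ and using \eqref{harnack} gives \eqref{rw2}.
\end{proof}

\subsection{From one time to all times.}
The function $h$ records the heat kernel at the most favorable time. The next two lemmas transfer this information to every $t\in I$, without any knowledge of the shape of the clearing.

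\begin{lemma}\label{forward}
Let $b:\omega\to[0,1]$, $s\ge1$ and $0<\kappa\le1/2$. If $e^{-s\cL}b(0)\ge\kappa$, then $e^{-t\cL}b(0)\ge\kappa^{Ct/s}$ for all $t\ge s$, where $C=C(d)$.
\end{lemma}

\begin{proof}
Put $v=p_s(0,\cdot)b$ and $\mu=s^{d/2}\|v\|_2^2$. We have $\sum v\ge\kappa$. By Chebyshev's inequality, mass at least $\kappa/2$ lies within distance $C\sqrt{s/\kappa}$ of the origin, so Cauchy--Schwarz gives $\mu\ge c\kappa^{2+d/2}$. Next,
$$\|v\|_2^2\le\langle v,p_s(0,\cdot)\rangle\le p_s(0,0)^{1/2}\langle v,e^{-s\cL}v\rangle^{1/2},$$
whence $\langle v,e^{-s\cL}v\rangle\ge c\mu\|v\|_2^2$. Jensen's inequality for the spectral measure of $v$ gives $\langle v,e^{-t\cL}v\rangle\ge(c\mu)^{t/s}\|v\|_2^2$. Since $p_s(0,\cdot)\ge v$ and $b\ge cs^{d/2}v$,
\[
e^{-t\cL}b(0)=\langle p_s(0,\cdot),e^{-(t-s)\cL}b\rangle\ge cs^{d/2}\langle v,e^{-(t-s)\cL}v\rangle\ge cs^{d/2}\langle v,e^{-t\cL}v\rangle\ge(c\mu)^{1+t/s}.\qedhere
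\]
\end{proof}

\begin{lemma}\label{alltimes}
Let $\omega$ be good. Suppose that $|y|\ge c\rho$, $w(y)\le\sigma^4\rho$ and $h(y)\ge\sigma^{-8}\rho^{-d-1}$. Then
$$p_t(0,y)\ge\sigma^{-C\log\sigma}\rho^{-d-1}\qquad\text{for all }t\in I.$$
\end{lemma}

\begin{proof}
Let $\varphi(t)=\rho^{d+1}p_t(0,y)$, and choose $s$ with $\varphi(s)\ge\sigma^{-8}$. Stopping the walk when it reaches distance $|y|/2$ and using \eqref{kernel}, we get $\varphi(s)\le\sigma^Ce^{-c\min(\rho,\rho^2/s)}$. Hence $s\ge c\rho^2/\log\sigma$. The Markov property at time $s/2$, with \eqref{kernel} and \eqref{trace}, then gives $\varphi(s)\le\sigma^Ce^{-cs/\rho^2}$. Hence $s\le C\rho^2\log\sigma$.

Put $t_0=\rho^2/A$, and suppose first that $s\le t_0$. By \eqref{kernel}, the function $b=\sigma^{-C}\rho^{d+1}p_{s/2}(\cdot,y)$ is at most one. Apply Lemma \ref{forward} to $b$ at the times $s/2$ and $t-s/2$. We may take $\kappa=\sigma^{-C}$, and the ratio of the times is at most $C\log\sigma$, so the claim follows.

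Suppose now that $s>t_0$. The function $\varphi$ is entire. For $\operatorname{Re}\zeta\ge t_0/4$, the spectral theorem gives
$$|\varphi(\zeta)|\le\rho^{d+1}p_{t_0/4}(0,0)^{1/2}p_{t_0/4}(y,y)^{1/2}\le\sigma^C,$$
because $p_t(y,y)\le Ct^{-d/2}S(y,t/3)^2\le Ct^{-d/2-2}w(y)^2$. In this half-plane, the slit $J=[t_0/2,t_0]$ has harmonic measure at least $ct_0/s\ge c/\log\sigma$ as seen from $s$. The two-constants theorem yields $s'\in J$ with $\varphi(s')\ge\sigma^{-C\log\sigma}$. Apply Lemma \ref{forward} as before, with $s'$ in place of $s$. This time $\kappa=\sigma^{-C\log\sigma}$ and the ratio of the times is bounded.
\end{proof}

\subsection{Switches.}
Let $\Lambda_z=z+[-3,3]^d$, and suppose $\Lambda_z\subset Q\setminus\{0\}$. We call $z$ a \emph{switch} if the layer $\{|x-z|_\infty=3\}$ is open, and the open sites of $z+[-2,2]^d$ are exactly $z-2e_1$, $z-e_1$, $z$ and the translates by $z$ of one of the following sets:
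\begin{align*}
\text{\emph{square}:}&\quad\{e_2,\ e_3,\ e_2+e_3\}\cup\{e_1+e_2-e_3,\ e_1-e_2+e_3,\ e_1-e_2-e_3\},\\
\text{\emph{tree}:}&\quad\{\pm e_2\}\cup\{\pm e_2\pm e_3\}.
\end{align*}
The last three sites of the square are isolated. They are included so that both types have six sites and hence the same probability. In both types the \emph{tip} $z^*=z+e_2+e_3$ is open and belongs to $N$. To \emph{flip} a switch is to change its type.

\begin{lemma}\label{switch}
A flip preserves the probability of the configuration, the set of switches, and the eigenvalues below $2d-2$. If $\omega'$ arises from $\omega$ by turning a square at $z$ into a tree, then for all $t$ we have $p'_t(0,\cdot)=p_t(0,\cdot)$ outside $z+[-1,1]^d$, and
$$p'_t(0,z^*)=\tfrac12p_t(0,z^*),\qquad S'(0,t)=S(0,t)+p_t(0,z^*).$$
\end{lemma}

\begin{proof}
We first show that distinct switches $z$ and $z+v$ satisfy $|v|_\infty\ge5$. Otherwise, pick $i$ with $v_i\ne0$ and let $x_i=v_i-3\operatorname{sgn}v_i$. For $k\ne i$, choose $x_k\in\{1,2\}$ if $v_k\ge0$ and $x_k\in\{-1,-2\}$ if $v_k<0$. All these points have $|x-v|_\infty=3$, so $z+x$ is open. At least two of them have $|x|_\infty=2$, but that layer around $z$ has only one open site. This is a contradiction. A flip alters only $z+[-1,1]^d$, so it neither destroys nor creates another switch.

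Let $H\subset\ell^2(\omega)$ consist of the functions that vanish at the three isolated sites and take a common value $a$ at $z+e_2$ and $z+e_3$. Denote the value at $z^*$ by $b$. Map such a function to $\ell^2(\omega')$ by placing $a$ at $z\pm e_2$, placing $b/2$ at the four leaves, and keeping all other values. This map is an isometry.

It also intertwines $\cL$ and $\cL'$. Indeed, in both pictures the dead end contributes $2a$ to the sum over the neighbors of $z$. At a site carrying $a$, the sum over the neighbors is the value at $z$ plus $b$. At the corner of the square this sum is $2a$, and at each leaf it is $a$.

The orthogonal complements of $H$ and of its image consist of functions supported on the six listed sites. These sites span a graph of maximum degree two, so on the complements the operators are at least $2d-2$. Finally, $\delta_0\in H$, so $p_t(0,\cdot)$ is mapped to $p'_t(0,\cdot)$. The map increases the sum of a function by $b$.
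\end{proof}

\subsection{Trading survival against probability.}\label{trade}
Fix $c_0>0$. Let $\psi:[0,\infty)\to[0,1]$ satisfy $\psi(A\rho^2)\ge c_0$. We measure the lead of a configuration over $\psi$ by
$$F=F_\psi(\omega)=\inf_{t\in I}\big(S(0,t)-\psi(t)\big)-\sigma\sup_{t\ge0}\big(\psi(t)-S(0,t)\big)_+,$$
and we put $\Phi(a)=\PP(F\ge a)$. All estimates will be uniform in $\psi$.

The function $F$ is increasing in $\omega$. If $S(0,\cdot)$ increases everywhere, and by at least $\gamma$ on $I$, then $F$ increases by at least $\gamma$. By \eqref{rw2}, an arbitrary change of $\omega$ on a set $\Lambda\not\ni0$ gives
\begin{equation}\label{cost}
F'\ge F-C\sigma\sum_{y\in\Lambda}h(y)w(y).
\end{equation}
We also note that $F\ge-c_0/2$ implies $S(0,t)\ge c_0/2$ for all $t\le A\rho^2$.

\begin{lemma}\label{surface}
There is $c_1>0$ with the following property. Let $\omega$ be good with $F\ge-c_0/2$, and let $U\supset\cC$ be a finite subset of $\Z^d$. Then there are $n=\lfloor\rho^{d-1}/\sigma\rfloor$ sites $z\notin U$, each adjacent to $U$, such that the cubes $z+[-2\ell,2\ell]^d$ are disjoint and each of their sites $y$ satisfies
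\begin{equation}\label{typical}
|y|\ge c_1\rho,\qquad w(y)\le\sigma^3\rho,\qquad h(y)\le\sigma^{d+3}\rho^{-d-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have
$$c\rho^2\le\int_{A\rho^2/2}^{A\rho^2}S(0,t)\,dt\le G\one_N(0)+C\rho^{2-d}|\cC|,$$
so $|U|\ge|\cC|\ge c\rho^d$. By the isoperimetric inequality, $U\cup[-2c_1\rho,2c_1\rho]^d$ has at least $c\rho^{d-1}$ outer boundary sites. If $c_1$ is small, at most half of them are adjacent to the added cube. From the others we select $c\rho^{d-1}/\ell^d\ge2n$ sites $z$ for which the cubes $z+[-2\ell,2\ell]^d$ are disjoint. Since $z\notin\cC$, the open sites of these cubes belong to $N$. By \eqref{trace}, at most $C\rho^{d-1}/\sigma^2\le n$ of the cubes contain a site with $w>\sigma^3\rho$, and we discard those. The bound on $h$ follows from \eqref{kernel}.
\end{proof}

We will twice use the estimate
\begin{equation}\label{resample}
\PP\big(\text{there are $k$ disjoint empty cubes whose closing leaves $F\ge a$}\big)\le e^{-2k}\Phi(a).
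\end{equation}
To see this, fix the $k$ cubes. The event that closing them leaves $F\ge a$ is independent of their contents and is contained in $\{F\ge a\}$. A union bound produces the factor $(|Q|(1-\beta)^{\ell^d})^k\le e^{-2k}$.

\begin{lemma}\label{exchange}
For $a\ge-c_0/2$ and integers $1\le k\le\rho^{d-2}$,
\begin{align}
\Phi(a)&\le\rho^{Ck}\big(\Phi(a+k\rho^{-d})+L^{-10d}\big),\label{ex1}\\
\Phi(a+k\sigma^{3d}\rho^{-d})&\le e^{-2k}\Phi(a)+L^{-10d}.\label{ex2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{ex2}, take a good configuration in the event on the left and apply Lemma \ref{surface} with $U=\cC$. This gives $n\ge k$ disjoint empty cubes on which \eqref{typical} holds. By \eqref{cost}, closing $k$ of them lowers $F$ by at most $Ck\ell^d\sigma^{d+7}\rho^{-d}\le k\sigma^{3d}\rho^{-d}$. Now use \eqref{resample}.

For \eqref{ex1} we use a standard consequence of the gambler's ruin estimate and the local limit theorem (see \cite[\S 6.3, \S 6.9]{ll}). For each $\kappa>0$ there is $c>0$ such that, if $r\ge1$ and the ball $\{|x|<r\}$ is open, then
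\begin{equation}\label{ball}
p_v(x,y)\ge cr^{-d-1}\qquad\text{for }|x|\le r/2,\quad|y|<r,\quad\kappa r^2\le v\le2\kappa r^2.
\end{equation}
Let $\omega$ be good with $F\ge a$. Let $z$ be a closed site nearest to the origin, and put $r=|z|$. Goodness gives $r\le C\rho$, so $z\in Q$. Choose $y\sim z$ with $|y|<r$. Put $s=\kappa r^2$, where $\kappa$ is so small that $2s\le\rho^2/A$ and $8d\kappa\le c_0/4$. For $t\in I$, \eqref{ball} and Chebyshev's inequality give
$$S(y,t)\ge\sum_{|x|\le r/2}p_s(y,x)S(x,t-s)\ge\frac cr\sum_{|x|\le r/2}p_s(0,x)S(x,t-s)\ge\frac cr\big(S(0,t)-8d\kappa\big)\ge\frac cr.$$
Now open $z$. For $v\le t$ we have $S'(z,t-v)\ge S(y,t)/(2d)$, and therefore
$$S'(0,t)-S(0,t)\ge\int_s^{2s}p_v(0,y)S'(z,t-v)\,dv\ge cr^{-d}\ge c\rho^{-d}.$$
The map $\omega\mapsto\omega'$ is at most $|Q|$-to-one and changes probabilities by a constant factor. Thus $\Phi(a)\le C|Q|\Phi(a+c\rho^{-d})+L^{-10d}$, and iteration gives \eqref{ex1}.
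\end{proof}

\subsection{The surface carries many switches.}
Fix $0<\delta<1/8$ and put
$$m=\lceil\rho^{d-1-\delta}\rceil,\qquad\theta=\rho^{-d-1-\delta}.$$
We call $\omega$ \emph{rich} if it has at least $m$ switches $z$ such that $p_t(0,z^*)\ge\theta$ for all $t\in I$.

\begin{lemma}\label{pattern}
For $a\ge-c_0/4$ and $k=\lfloor\rho^{d-2}\rfloor$,
$$\PP(F\ge a,\ \omega\text{ is not rich})\le Ce^{-k}\Phi(a)+CL^{-10d}.$$
\end{lemma}

\begin{proof}
We plant switches at sites where this costs almost nothing but which the walk still reaches. Put $g=\sigma^{-7}\rho^{-d-1}$ and $\gamma=\sigma^{-2}\rho^{-d}$.

\emph{Step 1: two kinds of sites.} Let $\omega$ be good with $F\ge-c_0/2$. Apply Lemma \ref{surface} to
$$U=\cC\cup\{x:\max_{\Lambda_x}h>g\}.$$
Each of the $n$ resulting sites $z$ satisfies $h\le g$ on $\Lambda_z$.

We say that $z$ is of the first kind if it has a neighbor in $\cC$. The empty cube centered at that neighbor contains $z$, so $h\le C^\ell g$ on this cube by \eqref{harnack}. Its contribution to the loss in \eqref{cost} is at most $C\ell^dC^\ell\sigma^4g\rho\le\gamma$.

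Otherwise $z$ is of the second kind. Then some site $y_0\notin\Lambda_z$ adjacent to $\Lambda_z$ has $h(y_0)>g$. Since $h(y_0)\le C|y_0|^{-d}$, we have $|y_0|\le\rho^2$, and so $\Lambda_z\subset Q\setminus\{0\}$. Let $\omega'$ be obtained by overwriting $\Lambda_z$ with a square switch. By \eqref{cost},
\begin{equation}\label{plant1}
F'\ge F-C\sigma^4g\rho\ge F-\gamma.
\end{equation}
Apply \eqref{rw1} at $x=y_0$. Since $G\le C$, some site outside $\Lambda_z$ and adjacent to it has $h'\ge cg$. In $\omega'$ this site is joined to $z^*$ by an open path of bounded length. By \eqref{harnack} there is a constant $c_2>0$ such that
\begin{equation}\label{plant2}
h'(z^*)\ge2c_2g.
\end{equation}

\emph{Step 2: a stable count.} For any configuration, define
$$W=\sum_{\substack{x\text{ a switch}\\|x^*|\ge c_1\rho}}\min\Big\{1,\Big(\frac{h(x^*)}{c_2g}-1\Big)_+\Big\}.$$
By \eqref{typical} and \eqref{plant2}, the planted switch contributes $1$ to $W'$. All but a bounded number of the switches of $\omega'$ are switches of $\omega$. We use \eqref{rw1} with the roles of $\omega$ and $\omega'$ exchanged, together with \eqref{typical} and $G'\one_{N'}\le\sigma$, to get
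$$\sum_{x\in N'}(h'(x)-h(x))_+\le C\sigma^{d+4}\rho^{-d-1}.$$
All tips lie in $N'$, so
\begin{equation}\label{plant3}
W'\le W+C\sigma^{d+11}\le W+\sigma^{4d}.
\end{equation}

\emph{Step 3: double counting.} Put $n_0=n/\sigma$ and
$$\cE_i=\{F\ge a-i\gamma,\ W\le n_0+i\sigma^{4d}\},\qquad0\le i\le k.$$
On each of these events $W\le2n_0$. Let $\Psi=\Phi(a)+L^{-10d}$. Applying \eqref{ex1} with $\lceil2k/\sigma^2\rceil$ in place of $k$ gives
$$\Phi(a-2k\gamma)\le e^k\Psi.$$

Let $i<k$ and consider a good $\omega\in\cE_i$. If it has $k$ sites of the first kind, closing the corresponding empty cubes leaves $F\ge a-2k\gamma$. By \eqref{resample}, such configurations have total probability at most $e^{-k}\Psi$.

Otherwise $\omega$ has at least $n/2$ sites $z$ of the second kind. By \eqref{plant1} and \eqref{plant3}, each of them yields a configuration $\omega'\in\cE_{i+1}$. Given $\omega'$, there are at most $W'\le2n_0$ possibilities for $z$. Given $\omega'$ and $z$, the configurations that agree with $\omega'$ outside $\Lambda_z$ have total probability at most $C\PP(\{\omega'\})$. Hence
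$$\PP(\cE_i)\le L^{-10d}+e^{-k}\Psi+\frac{Cn_0}{n}\PP(\cE_{i+1}).$$
Since $Cn_0/n\le e^{-2}$ and $\PP(\cE_k)\le e^k\Psi$, we obtain $\PP(\cE_0)\le2L^{-10d}+3e^{-k}\Psi$.

It remains to check that a good configuration with $W>n_0$ is rich. It has more than $n_0$ tips $y$ with $|y|\ge c_1\rho$ and $h(y)>c_2g$. By \eqref{trace}, at most $C\rho^{d-1}/\sigma^3\le n_0/2$ of them have $w(y)>\sigma^4\rho$. Lemma \ref{alltimes} applies to the others. By \eqref{scales}, its lower bound exceeds $\theta$, and $n_0/2\ge m$.
\end{proof}

\subsection{Spectral events and survival events.}
The next theorem is the local form of our result. It says that two rare events of comparable probability, one about the spectrum and one about survival, are almost disjoint.

\begin{theorem}\label{local}
Let $d\ge4$, $0<\varepsilon<1$ and $c_0>0$, and let $L$ be large. For every $\psi$ as in \S\ref{trade}, every $a\ge-c_0/4$ and every event $\cS$ that is invariant under flips,
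$$\PP(\cS\cap\{F_\psi\ge a\})\le\exp(-\rho^{d-3-\varepsilon})\big(\PP(\cS)+\PP(F_\psi\ge a)\big)+L^{-9d}.$$
This applies to $\cS=\{\lambda(\omega)\le E\}$ for every $E<2d-2$.
\end{theorem}

\begin{proof}
Take $\delta=\varepsilon/8$. Flips partition the configurations into classes. For a switch $z$, let $\theta_z(t)$ be $p_t(0,z^*)$ if $z$ is a square and $2p_t(0,z^*)$ if it is a tree. By Lemma \ref{switch}, $\theta_z$ is the same throughout a class, and turning the square at $z$ into a tree adds $\theta_z$ to $S(0,\cdot)$.

In each class that contains a rich configuration, fix $m$ switches with $\theta_z\ge\theta$ on $I$. Fixing the types of all the other switches splits the class into copies of $\{0,1\}^m$. On each copy the conditional measure $\mu$ is uniform, and the indicator of $\cS$ is constant. Let $T$ be the number of trees among the $m$ switches, and put
$$j=\lfloor m\rho^{-1-3\delta}\rfloor.$$
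Hoeffding's inequality gives $\mu(T\ge m/2+j)\le e^{-2j^2/m}$.

Now let $i<m/2+j$. Flipping $j$ squares chosen uniformly at random carries the uniform measure on $\{T=i\}$ to the uniform measure on $\{T=i+j\}$, and it raises $F$ by at least $j\theta$. Therefore
$$\mu(T=i,\ F\ge a)\le\frac{\binom mi}{\binom m{i+j}}\,\mu(T=i+j,\ F\ge a+j\theta),\qquad
\frac{\binom mi}{\binom m{i+j}}\le\Big(\frac{m+4j}{m-4j}\Big)^j\le e^{Cj^2/m}.$$
Summing over $i$ and over all copies, we find
$$\PP(\cS,\ F\ge a,\ \omega\text{ is rich})\le e^{-2j^2/m}\PP(\cS)+e^{Cj^2/m}\Phi(a+j\theta).$$

Let $k=\lfloor j\rho^{-1-2\delta}\rfloor$. Then $j\theta\ge k\sigma^{3d}\rho^{-d}$, so \eqref{ex2} gives $\Phi(a+j\theta)\le e^{-2k}\Phi(a)+L^{-10d}$. Moreover,
$$j^2/m\sim\rho^{d-3-7\delta},\qquad k\sim\rho^{d-3-6\delta},\qquad e^{Cj^2/m}=L^{o(1)}.$$
Together with Lemma \ref{pattern}, this proves the inequality. The last assertion follows from Lemma \ref{switch}.
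\end{proof}

\subsection{Proof of Theorem \ref{main}.}\label{global}
We return to the torus, to which $\cL$ and $S$ again refer. For $x\in\T$, let $\omega_x$ be the configuration in $x+Q$, translated to $Q$. Let $\tilde\omega_x\subset\omega_x$ be its restriction to the smaller cube of radius $\tilde R=\lceil(\log L)^6\rceil$. We write $S_\omega(t)$ for the survival probability from the origin in a configuration $\omega$. By Lemma \ref{good}, all $\omega_x$ are good with probability tending to one.

\begin{lemma}\label{torus}
Suppose that all $\omega_x$ are good. Then the following hold for every $x\in\T$.
\begin{enumerate}
\item[(a)] $S(x,t)\le Ce^{-ct/\rho^2}$ and $S_{\tilde\omega_x}\le S_{\omega_x}\le S(x,\cdot)\le S_{\tilde\omega_x}+\rho^{-2d}$.
\item[(b)] There is an integer $1\le r\le\tilde R/2$ such that $S(y,t)\le3e^{-t/\sigma}$ whenever $t\le(\log L)^3$ and $|y-x|_\infty\in\{r,r+1\}$.
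\item[(c)] If $\lambda_j\le C\rho^{-2}$ and $|u_j(x)|\ge L^{-A}$, then $\lambda(\tilde\omega_x)\le\lambda_j+1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability of traveling distance $\tilde R$ by time $\rho^3$ is smaller than every power of $\rho$. With \eqref{trace} this gives $S(x,C\rho^2)\le1/2$ for all $x$, and hence the exponential bound. Survival beyond time $\rho^3$ is then negligible as well, which proves (a).

The set $\cC$ of $\omega_x$ has at most $C_0\log L$ points. We can thus choose $r$ so that the two layers in (b) are at distance at least $(\log L)^4$ from $x+\cC$. The walk covers this distance by time $(\log L)^3$ with probability at most $e^{-(\log L)^4}$. Until it does so, it is absorbed in each time interval of length $\ell$ with conditional probability at least $c^\ell$. This proves (b).

For (c) we use the inequality $|u_j(y)|\le e^{\lambda_jt}S(y,t)\|u_j\|_\infty$, which underlies \cite{crs}. With $t=(\log L)^3$ it gives $|u_j|\le e^{-(\log L)^2}$ on the two layers. Let $v$ be the restriction of $u_j$ to $\{|y-x|_\infty\le r\}$. Then $\|(\cL-\lambda_j)v\|_2\le L^{-A-1}\le\|v\|_2/L$, so the Rayleigh quotient of $v$ is at most $\lambda_j+1/L$.
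\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $K=\lfloor\exp(\rho^{d-3-d\varepsilon})\rfloor$, we have
$$\exp((\log\rho)^C)\le K=L^{o(1)},\qquad\exp(\rho^{d-3-\varepsilon})\ge K^{10}.$$
Call a set of configurations \emph{common} if it has probability at least $K^2L^{-d}$. Place $K$ cubes of side $cLK^{-1/d}$ in $\T$, at mutual distances at least $L^{1-\varepsilon}$. Each contains $cL^d/(K|Q|)$ disjoint windows. Hence, except with probability $Ke^{-\sqrt K}$, a given common set contains $\omega_y$ for some $y$ in each of the $K$ cubes. We will use this for at most $K+2$ sets.

One of them is the event that $[-c_3\rho,c_3\rho]^d$ is open, which is common if $c_3=c_3(d,\beta)$ is small. We call the corresponding $K$ vertices $y$ \emph{cube centers}.

\emph{Step 1: the spectral event.} Choose $E$ such that
$$\PP(\lambda(\omega)<E)\le K^2L^{-d}\le\PP(\lambda(\omega)\le E).$$
The open cube shows that $E\le C\rho^{-2}$. The event $\{\lambda(\omega)\le E\}$ is common, so by the min-max principle $\lambda_K\le E$ with high probability. Put $\cS=\{\lambda(\omega)\le E+1/L\}$. By Lemma \ref{torus}(c), with high probability $\tilde\omega_y\in\cS$ for all $y\in\Sigma$.

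We claim that $\PP(\cS)\le K^3L^{-d}$. Let $\omega\in\cS$ be good, and let $\phi\ge0$ be a first eigenfunction with maximum one. Let $z$ be a closed site of $Q$ nearest, in graph distance, to a maximum point of $\phi$. By goodness this distance is at most $C\rho$. Along an open path $\phi$ drops by at most a factor $2d$ per step, so
$$b=\frac1{2d}\sum_{y\sim z}\phi(y)\ge e^{-C\rho}.$$
After opening $z$, the function $\phi+b\delta_z$ has energy $\lambda(\omega)\|\phi\|_2^2-2db^2$. The eigenvalue therefore drops by at least $b^2/|Q|>1/L$. It follows that $\PP(\cS)\le C|Q|\,\PP(\lambda(\omega)<E)+L^{-10d}$, which proves the claim.

\emph{Step 2: vertices with little chance of survival.} For $f$ as in \eqref{class},
\begin{equation}\label{parts}
\mathbf E_yf(\tau/\rho^2)-\mathbf E_xf(\tau/\rho^2)=\int_{[0,\infty)}\big(S(y,\rho^2t)-S(x,\rho^2t)\big)\,df(t).
\end{equation}
A cube center $y$ has $S(y,A\rho^2)\ge c_4$, where $c_4=c_4(d,\beta,A)>0$. Given a small $\kappa>0$, choose a constant $0<t_1\le1/A$ such that $S(y,t_1\rho^2)\ge1-\kappa$. By Lemma \ref{forward} with $b=\one$, and by Lemma \ref{torus}(a), there is $c_0>0$ such that
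$$S_{\omega_x}(A\rho^2)<c_0\quad\Longrightarrow\quad S(x,t_1\rho^2)\le\kappa.$$
For such $x$, the integrand in \eqref{parts} is at least $c_4-\kappa$ on $[1/A,A]$, and it is at least $-\min(\kappa,Ce^{-ct})$ everywhere. The integral is thus at least $(c_4-\kappa)/A-C\sqrt\kappa$, where $C=C(d,\beta,A)$. We fix $\kappa$ so that this is positive, and this fixes $c_0$. Every such $x$ is $A$-outlasted by the $K$ cube centers.

\emph{Step 3: there are few survival curves.} Consider the functions $S_\omega$ for good $\omega$ with $S_\omega(A\rho^2)\ge c_0$. We claim that a deterministic subfamily $\mathcal P$, with $|\mathcal P|\le K$, approximates each of them uniformly to within $\rho^{-2d}$.

Each $S_\omega$ is holomorphic and bounded by $|Q|^{1/2}$ in the right half-plane. On an interval $[T,2T]$ it is therefore within $\rho^{-3d}$ of its Taylor polynomial of degree $C\log\rho$ about $3T/2$. In the variable $t/T$ the coefficients are at most $\rho^C$, and we round them to precision $\rho^{-3d}$. It takes $O(\log\rho)$ such intervals to cover $[\rho^{-3d},\rho^3]$. Before that range $S_\omega$ is within $C\rho^{-3d}$ of one, and after it $S_\omega$ is within $C\rho^{-3d}$ of zero. The functions thus fall into $\exp(C\log^3\rho)\le K$ groups of diameter at most $\rho^{-2d}$. We pick one function from each group.

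\emph{Step 4: rare curves do not occur near $\Sigma$.} Call $\psi\in\mathcal P$ \emph{rare} if $\PP(F_\psi\ge-\rho^{-d})\le K^3L^{-d}$. For a rare $\psi$, count the pairs $(x,y)$ at distance at most $L^{1-\varepsilon}$ such that
$$F_\psi(\tilde\omega_x)\ge-\rho^{-d}\qquad\text{and}\qquad\tilde\omega_y\in\cS.$$
Both conditions are preserved when sites are opened. If $|x-y|_\infty\le R/2$, they imply $\omega_x\in\cS\cap\{F_\psi\ge-\rho^{-d}\}$. By Theorem \ref{local}, the expected number of these pairs is at most $C|Q|K^{-7}$. If $|x-y|_\infty>R/2$, the two conditions are independent, and the expected number of these pairs is at most $CK^6L^{-d\varepsilon}$. Summing over $\mathcal P$, we see that with high probability there is no such pair for any rare $\psi$.

If $\psi\in\mathcal P$ is not rare, then \eqref{ex1} with $k=2$ shows that $\{F_\psi\ge\rho^{-d}\}$ is common.

\emph{Step 5: conclusion.} Let $x$ be within distance $L^{1-\varepsilon}$ of $\Sigma$. By Step 2 we may assume $S_{\omega_x}(A\rho^2)\ge c_0$. Choose $\psi\in\mathcal P$ within $\rho^{-2d}$ of $S_{\omega_x}$. Lemma \ref{torus}(a) gives $F_\psi(\tilde\omega_x)\ge-\rho^{-d}$, so by Steps 1 and 4 the curve $\psi$ is not rare. Hence there are $K$ vertices $y$, at mutual distances at least $L^{1-\varepsilon}$, with $F_\psi(\omega_y)\ge\rho^{-d}$. For each of them,
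$$\inf_{t\in I}\big(S(y,t)-S(x,t)\big)\ge\tfrac12\rho^{-d}+\sigma\Delta,\qquad\text{where }\Delta=\sup_{t\ge0}\big(S(x,t)-S(y,t)\big)_+.$$
In \eqref{parts}, the interval $[1/A,A]$ contributes at least $(\frac12\rho^{-d}+\sigma\Delta)/A$. The rest of $[0,\log^2\rho]$ has $df$-measure at most $\sigma/A$, so it contributes at least $-\sigma\Delta/A$. By Lemma \ref{torus}(a), the remaining half-line contributes at least $-\rho^{-2d}$. The sum is positive for every $f$ satisfying \eqref{class}.
\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
Increasing $A$ only strengthens the claim, so we take $A$ large. Put $k=1$ if $D=d_B$. At the cube centers we have $D\ge D_0=c\rho^{2k}$, with $c$ independent of $A$.

Let $x$ be within distance $L^{1-\varepsilon}$ of $\Sigma$. There are $K$ vertices $y$, at mutual distances at least $L^{1-\varepsilon}$, with $D(y)>D(x)$ and $D(y)\ge D_0$. If $D(x)<D_0$, take the cube centers. Otherwise apply Theorem \ref{main} with $f(t)=t^k$, or with the indicator of $(d_B(x)/\rho^2,\infty)$. The indicator satisfies \eqref{class} because $c\rho^2\le d_B(x)\le C\rho^2$, with constants independent of $A$.

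From each $y$, follow a path along which $D$ increases until it reaches a local maximum. By Lemma \ref{torus}(a) and (b), $y$ is surrounded by a layer of radius at most $\tilde R$ on which $D\le C\sigma^k<D_0$. The path cannot cross this layer. We obtain $K$ distinct local maxima, all higher than $D(x)$.
\end{proof}

\section{Variations, remarks and comments}

\subsection{One dimension.}
Some restriction on the dimension is necessary, for an elementary reason.

\begin{proposition}
Let $d=1$ and $\emptyset\ne B\ne\T$. Let $x$ be a middle vertex of a longest interval of $\T\setminus B$. Then a first eigenfunction attains its maximum at $x$, and $S(x,t)\ge S(y,t)$ for all $y$ and $t$.
\end{proposition}

\begin{proof}
The positive sine function on this interval is a first eigenfunction. On every interval of $\T\setminus B$, the function $S(\cdot,t)$ is symmetric, and it is concave because $\cL S=-\partial_tS\ge0$. It is therefore largest in the middle. Its value there increases with the length of the interval, by domain monotonicity.
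\end{proof}

\subsection{Other quantiles and longer times.}
The proof of the Corollary applies without change to every fixed quantile of $\tau$, and hence to the variants $d_B^{(p)}$ proposed in \cite{crs}. Some bound on the time horizon is unavoidable. For fixed $L$ and $t\to\infty$, the function $e^{\lambda_1t}S(\cdot,t)$ converges to a first eigenfunction. Theorem \ref{main} shows that the maximum of $S(\cdot,t)$ is still in the wrong clearing when $t$ is any fixed multiple of $\rho^2$.

\subsection{Dimensions two and three.}
In the units of \S 1.5, the switches produce fluctuations of order one when $d=3$. This is the borderline case, and our estimates, which lose factors $\rho^{o(1)}$, say nothing about it. When $d=2$, the same count suggests that microscopic patterns are irrelevant. Smooth deformations of the whole clearing, which we have not used, may matter in both cases. They may also increase the exponent when $d\ge4$.

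\begin{quote}
\textbf{Problem.} Let $M_L$ be the number of clearings in which $d_B$ exceeds its maximum over the clearing of $u_1$. Is $M_L$ tight for $d=2$? Does it tend to infinity for $d=3$? How fast does it grow for $d\ge4$?
\end{quote}

\end{document}
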